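# Normalized Cut Clustering for Functional Data with a Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-stage functional data spectral clustering fits a spline with $N_s$ knots to each of $n$ curves observed at $m$ points, and then partitions a Gaussian similarity graph of the coefficients. Its optimal normalized cut is known to be consistent when $m/\log m\gg n^2N_s^3$. We determine how far any method can relax this requirement. We consider spline curves on a regular grid, with Gaussian errors, a fixed bandwidth, similarities bounded away from zero, $n\to\infty$ and $N_s/m\to0$. The optimal cut of the noiseless graph can be estimated uniformly consistently if and only if $m\ge N_s^{3/2}n^{-o(1)}$. The same condition is necessary and sufficient for finding a partition with uniformly vanishing excess cut. Thus no polynomial number of curves lowers the exponent $3/2$, in contrast with $k$-means. Under a uniform Hölder bound of order $\alpha\in(1/2,p-1]$, where $p$ is the spline order, the exponent becomes $1+1/(4\alpha)$. Without that bound, and with sufficiently many knots, we also find the logarithmic asymptotics of the minimax risk just below $m=N_s^{3/2}$.

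*Key words and phrases:* B-spline; functional data analysis; minimax lower bound; normalized cut; similarity matrix.

## 1. Introduction

A common way to cluster curves is to expand them in a basis and group the coefficient vectors. Ren et al. (in press) combine B-spline coefficients with a Gaussian similarity graph, in a procedure called two-stage functional data spectral clustering (TSFDSC). Their Theorem 2.2 states that the optimal normalized cuts of the estimated and noiseless graphs agree asymptotically, provided that
$$N_s^3n^2m^{-1}\log m\to0. \tag{1.1}$$
Condition (1.1) asks for more observations on each curve as more curves are collected. It is natural to ask what sampling frequency the problem itself requires.

Two lines of work bear on this question. The first concerns kernel matrices under high-dimensional noise. El Karoui (2010) showed that such noise shifts all squared distances by nearly the same amount, and El Karoui and Wu (2016) used this to recover the graph Laplacian after deleting the diagonal. For spline coefficients with Gaussian errors, their sufficient condition reads
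$$m\gg N_s^{3/2}(\log n)^{1/2}+N_s\log n. \tag{1.2}$$
Ding and Wu (2023) described the spectrum of the noisy Laplacian. Landa et al. (2021) and Li et al. (2025) corrected for heterogeneous noise. These results concern particular procedures, and leave open whether pooling many curves could do much better than (1.2).

The second line suggests that it could. In Gaussian mixtures, pooling divides the contribution of the dimension to the squared separation by $\sqrt n$ (Giraud and Verzelen, 2019). Here that would replace $N_s^{3/2}$ by $N_s^{3/2}/\sqrt n$.

In this article, we show that for the normalized cut, pooling gains every subpolynomial factor in $n$ and no polynomial factor. We work with spline curves on a regular grid, a fixed bandwidth and similarities bounded below. Our contributions are as follows.

1. Under Gaussian errors, we prove a lower bound for all procedures and every fixed number of clusters $Q\ge2$. It applies to both the optimal value and the partition.
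2. We construct a corrected similarity matrix whose optimal cut is consistent when $N_s/m\to0$ and $N_s^3/m^2\le n^{o(1)}$. The errors need only five moments, and their law may be unknown. Together with the lower bound, this gives a necessary and sufficient condition, which has an analogue for uniformly smooth curves.
3. The bounds also give rates. For example, suppose the errors are Gaussian, no smoothness bound is imposed, $N_s^3/m^2=(\log n)^b$ with $b>1$, and $N_s\ge n^{4/(1+b)}$. Then the minimax risk is $n^{-1/(1+b)+o(1)}$.

The reason lies in the factorization
$$e^{-\|x-x'\|^2/2}=e^{-\|x\|^2/2}\,e^{-\|x'\|^2/2}\,e^{\langle x,x'\rangle}.$$
Pooling recovers the matrix formed by the last factor. The first two factors act as vertex weights, and their averages depend on all moments of the squared norms. When $N_s^3/m^2$ is a positive power of $n$, only boundedly many of these moments can be learned. We show that the remaining moments can decide which groups the optimal cut merges.

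Several of our tools are classical. Random-sign priors come from signal detection (Ingster and Suslina, 2003). The pairing of moment matching with polynomial approximation follows Lepski et al. (1999) and Cai and Low (2011). Estimating polynomials from independent replicates goes back to Halmos (1946); see also Koltchinskii and Li (2023). We also use the weighted $k$-means form of the normalized cut (Dhillon et al., 2004), and a dimension-free bound in the spirit of Biau et al. (2008).

Section 2 presents the model, the corrected similarity matrix and the theorems. Section 3 discusses their scope. All proofs are given in the Supplementary Materials that follow.

## 2. Main results

Let $B(t)\in\mathbb R^d$ be the vector of B-splines of order $p\ge2$ on $[0,1]$ with $N_s\ge1$ equally spaced interior knots, so that $d=N_s+p$. We observe
$$Y_{ij}=\eta_i(j/m)+\epsilon_{ij},\qquad \eta_i(t)=B(t)^\top\beta_i,\qquad 1\le i\le n,\ 1\le j\le m. \tag{2.1}$$
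The noiseless similarity matrix $W$ has entries $\omega_{ij}=\exp\{-\|\beta_i-\beta_j\|^2/(2\iota^2)\}$, including the diagonal. The bandwidth $\iota$ is fixed, and after dividing the data by $\iota$ we take $\iota=1$. For matrices, $\|\cdot\|$ is the operator norm.

### 2.1 Loss function and minimax risks

Fix $Q\ge2$ and let $n>Q$. For a partition $A=(A_1,\dots,A_Q)$ of $\{1,\dots,n\}$ into nonempty sets, put
$$\mathcal N_W(A)=\sum_{q=1}^Q\frac{\sum_{i\in A_q}\sum_{j\notin A_q}\omega_{ij}}{\sum_{i\in A_q}\sum_{j=1}^n\omega_{ij}},\qquad \mathcal N^\star(W)=\min_A\mathcal N_W(A).$$
We consider two classes of configurations $\beta=(\beta_1,\dots,\beta_n)$. For fixed $R,M>0$ and $\alpha\in(1/2,p-1]$, let
$$\mathcal B=\Big\{\beta:\max_{i,j}\|\beta_i-\beta_j\|\le R\Big\},\qquad \mathcal B_\alpha=\Big\{\beta\in\mathcal B:\max_i|\eta_i|_\alpha\le M\Big\}.$$
Here $|\eta|_\alpha$ is the Hölder constant of $\eta^{(\lceil\alpha\rceil-1)}$ with exponent $\alpha-\lceil\alpha\rceil+1$. Membership in $\mathcal B$ says that the similarities are bounded below, which is Assumption 2.4 of Ren et al. (in press).

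For either class, the minimax risks for the value and for the partition are
$$\mathcal R_{\rm val}=\inf_T\sup_\beta \mathrm E|T-\mathcal N^\star(W)|,\qquad \mathcal R_{\rm par}=\inf_{\widehat A}\sup_\beta \mathrm E\{\mathcal N_W(\widehat A)-\mathcal N^\star(W)\}.$$
The infima run over all procedures based on the $Y_{ij}$.

For an integer $D\ge1$, define
$$s^2=\frac dm,\qquad \tau_D^2=\max(1,Ds^4),\qquad k_D=\min\{k\ge1:\ k!\,\tau_D^{2k}\ge n\}. \tag{2.2}$$
The error in one fitted coefficient has order $s$. The fluctuation that the errors alone add to a squared norm in $D$ dimensions has order $\sqrt D s^2$. The *effective dimension* is $D_*=d$ for $\mathcal B$, and $D_*=\lceil d^{1/(2\alpha)}\rceil$ for $\mathcal B_\alpha$.

### 2.2 A corrected similarity matrix

The procedure uses an integer $D$ and an orthogonal projection $\Pi$ of $\mathbb R^d$ of rank at most $pD$. For $\mathcal B$, take $D=d$ and $\Pi=I$.

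For $\mathcal B_\alpha$, any $D\ge1$ may be used. Let $\mathcal V_D$ be the space of piecewise polynomials of degree less than $\lceil\alpha\rceil$ on $D$ equal subintervals. Let $\mathsf T$ map a function to the coefficient vector of its $L^2$ projection on the spline space. Then $\Pi$ is the projection on $\mathsf T\mathcal V_D$.

With $\bar\beta=n^{-1}\sum_i\beta_i$, write
$$x_i=\Pi(\beta_i-\bar\beta),\qquad a_i=e^{-\|x_i\|^2/2},\qquad G_{ij}=\langle x_i,x_j\rangle.$$
When $\Pi=I$, we have $\omega_{ij}=a_ia_je^{G_{ij}}$. We estimate $G$ and $a$ from disjoint parts of the grid. Set
$$K=\min\{k_D,\lfloor m/(C_1d)\rfloor\},\qquad L=2K,$$
where $C_1$ is the constant of Lemma S.1, which depends only on $p$.

**Algorithm 1** (Corrected normalized cut).

1. Fit every curve by least squares on each of the subgrids $j\equiv1$ and $j\equiv3\pmod 4$. Apply $\Pi$ and center across curves, obtaining $n\times d$ matrices $Z_1$ and $Z_2$.

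2. Let $\widetilde G$ be nearest to $Z_1Z_2^\top$ in operator norm among positive semidefinite matrices with diagonal at most $R^2$. Choose $\phi_1,\dots,\phi_n\in\mathbb R^n$ with $\langle\phi_i,\phi_j\rangle=\exp(\widetilde G_{ij})$. This is possible by the Schur product theorem.

3. Split the even $j$ into their $2L$ residue classes modulo $4L$, and let $\widehat\beta_i^{(l)}$ be the least squares fit on the $l$th class. For $l\le L$, put $z_{il}=\Pi\big(\widehat\beta_i^{(l)}-n^{-1}\sum_{i'}\widehat\beta_{i'}^{(L+l)}\big)$. Compute
$$\widehat a_i=\sum_{j=0}^{K-1}\frac{(-1/2)^j}{j!}\ \operatorname{ave}\prod_{r=1}^j\langle z_{i,l_{2r-1}},z_{i,l_{2r}}\rangle, \tag{2.3}$$
where the average is over distinct $l_1,\dots,l_{2j}\in\{1,\dots,L\}$.

4. Let $\widetilde a$ be a point of $[e^{-R^2/2},1]^n$ nearest to $\widehat a$ in the seminorm
$$\|b\|_*=\sup_{\|g_1\|,\dots,\|g_Q\|\le1}\Big|\frac1n\sum_{i=1}^nb_i\max_{q\le Q}\langle g_q,\phi_i\rangle\Big|. \tag{2.4}$$

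5. Set $\widetilde W_{ij}=\widetilde a_i\widetilde a_j\langle\phi_i,\phi_j\rangle$. Output $\mathcal N^\star(\widetilde W)$ and a partition $\widetilde A$ attaining it.

The analysis does not need $\widetilde a_i$ to be close to $a_i$ for any individual curve. It needs only the averages in (2.4) to be accurate.

### 2.3 Theoretical results

**Assumption 2.1.** The errors $\epsilon_{ij}$ are i.i.d. from a fixed law with mean zero and finite fifth absolute moment.

**Assumption 2.2.** The sampling frequency satisfies $m\ge C_1d$.

**Assumption 2.3.** The errors are $N(0,\sigma^2)$ with $\sigma>0$.

Assumption 2.2 makes the least squares fits stable. Assumption 2.3 is used only for negative results. Below, $c$ and $C$ are positive constants that depend only on $p,Q,R,\iota$, the error law and, for $\mathcal B_\alpha$, on $\alpha$ and $M$.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, for either class and with $k=k_{D_*}$,*
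$$\min(\mathcal R_{\rm val},\mathcal R_{\rm par})\ \ge\ \frac{c^k}{k!}-C\big(n^{-1/2}+D_*^{-1/2}\big).$$

The proof uses priors under which the curves are i.i.d. The bound therefore also holds in the model of i.i.d. random curves.

**Theorem 2.2.** *Under Assumptions 2.1–2.2, with $k=k_D$, Algorithm 1 satisfies*
$$\sup_\beta\mathrm E\Big\{|\mathcal N^\star(\widetilde W)-\mathcal N^\star(W)|+\mathcal N_W(\widetilde A)-\mathcal N^\star(W)\Big\}\le C^k\Big(\frac1{k!}+\frac1{\sqrt n}\Big)+Cs+Cb_D.$$
*Here $b_D=0$ for $\mathcal B$, where $D=d$, and $b_D=dD^{-2\alpha}$ for $\mathcal B_\alpha$.*

The two bounds identify the threshold.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds, $n\to\infty$ and $d/m\to0$. If*
$$\log\max\big(1,\,D_*d^2/m^2\big)=o(\log n), \tag{2.5}$$
*then $\mathcal R_{\rm val}\to0$ and $\mathcal R_{\rm par}\to0$. If (2.5) fails and Assumption 2.3 holds, then neither risk tends to zero.*

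Condition (2.5) reads
$$m\ge N_s^{3/2}n^{-o(1)}\ \text{ for }\mathcal B,\qquad m\ge N_s^{1+1/(4\alpha)}n^{-o(1)}\ \text{ for }\mathcal B_\alpha.$$
For instance, let $N_s\to\infty$ and $m\asymp N_s^\gamma$ with $1<\gamma<3/2$. Under Gaussian errors, consistency over $\mathcal B$ is possible exactly when $n$ grows faster than every power of $N_s$.

**Corollary 2.1.** *Consider the class $\mathcal B$ under Assumptions 2.1 and 2.3, with $n\to\infty$ and $d/m\to0$. Let $\mathcal R$ be either risk.*

*(a) If $d^3/m^2=(\log n)^{b+o(1)}$ with $b>1$, and $d\ge n^{4/(1+b)}$, then $\mathcal R=n^{-1/(1+b)+o(1)}$.*

*(b) If $\log\log n\ll\log(d^3/m^2)\ll\log n$, and $d\ge n^\gamma$ for some fixed $\gamma>0$, then*
$$\log(1/\mathcal R)\sim\kappa_n\log\kappa_n,\qquad \kappa_n=\frac{\log n}{\log(d^3/m^2)}.$$

*(c) If $d^3/m^2=n^{\delta+o(1)}$ with $0<\delta\le1$, and $k=\lceil1/\delta\rceil$, then*
$$c^k/k!\le\liminf\mathcal R\le\limsup\mathcal R\le C^k/k!,$$
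*where $c$ and $C$ do not depend on $\delta$.*

**Remark 2.1.** Some correction to TSFDSC is necessary. Let $\widehat W$ be the similarity matrix of the full-grid least squares coefficients, under Assumptions 2.1–2.3. By Lemma S.1, their covariance $\Sigma$ is at least $cs^2I$. Hence, for $i\ne j$,
$$\mathrm E\widehat\omega_{ij}\le\det(I+2\Sigma)^{-1/2}\le e^{-cd^2/m}.$$
Since $\widehat\omega_{ii}=1$, it follows that $\mathrm E\mathcal N^\star(\widehat W)\le Qne^{-cd^2/m}$. On the other hand, $\mathcal N^\star(W)\ge(Q-1)e^{-R^2/2}$ on $\mathcal B$. The uncorrected loss is thus inconsistent at every sequence of configurations in $\mathcal B$ once $d^2/m\ge C\log n$.

**Remark 2.2.** The obstruction does not affect $k$-means. With $\Pi=I$, the $k$-means cost of $A$ for the $\beta_i$ is
$$n^{-1}\operatorname{tr}G-n^{-1}\sum_q1_{A_q}^\top G1_{A_q}/|A_q|.$$
Minimizing it with $\widetilde G$ in place of $G$ gives excess cost at most $2Q\|\widetilde G-G\|/n$. By Lemma S.3, this tends to zero in mean when $d/m\to0$ and $d^3/m^2=o(n)$. For example, take Gaussian errors, $n\asymp N_s$ and $m\asymp N_s^{5/4}$. Then vanishing excess cost is attainable over $\mathcal B$ for $k$-means, but not for the normalized cut.

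## 3. Discussion

For uniform consistency in mean in model (2.1) with $N_s/m\to0$, condition (1.1) can be replaced by (2.5). Under Gaussian errors it cannot be replaced by anything weaker. As a sufficient exponent for Gaussian errors, $3/2$ is already implicit in El Karoui and Wu (2016). Our results show that it is necessary for every method when the number of curves is polynomial, and they quantify what is possible just below it.

Like Theorem 2.2 of Ren et al. (in press), our theorems concern exact minimizers of the cut, and we make no claim of computational efficiency. Our curves lie in the spline space, as in their Section 2.1.1. We therefore treat smoothness up to $p-1$, rather than the higher order in their Assumption 2.1. The term $Cs$ in Theorem 2.2 is not claimed to be sharp; the lower bounds on $d$ in Corollary 2.1 keep it from affecting the stated rates. Growing bandwidths and irregular sparse designs are not covered.

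## Supplementary Materials

### S.1 Preliminary lemmas

**Lemma S.1.** *There is a constant $C_1\ge8$, depending only on $p$, with the following property. If $\mathcal T=(t_0+h\mathbb Z)\cap(0,1]$ and $h\le8/(C_1d)$, then*
$$\frac c{hd}I\preceq\sum_{t\in\mathcal T}B(t)B(t)^\top\preceq\frac C{hd}I.$$

*Proof.* Let $f=B^\top\beta$. Stability of the B-spline basis (de Boor, 1978) gives $\|f\|_{L^2}^2\asymp\|\beta\|^2/d$. Equivalence of norms for polynomials on each knot interval gives $\|f'\|_{L^2}\le Cd\|f\|_{L^2}$ and $\|f\|_\infty^2\le Cd\|f\|_{L^2}^2$.

The error of a Riemann sum is at most the step times the total variation. Therefore
$$\Big|h\sum_{t\in\mathcal T}f(t)^2-\int_0^1f^2\Big|\le h\Big(\int_0^1|(f^2)'|+2\|f\|_\infty^2\Big)\le Chd\,\|f\|_{L^2}^2.$$
Choose $C_1$ so that $Chd\le1/2$. ∎

**Lemma S.2.** *Let $W,W'$ be symmetric matrices with entries in a fixed compact subinterval of $(0,\infty)$. Then*
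$$\max_A|\mathcal N_W(A)-\mathcal N_{W'}(A)|\le C\|W-W'\|/n.$$

*Proof.* A cell $S$ contributes $1-U/V$ to the cut, where
$$U=1_S^\top W1_S\le C|S|^2,\qquad V=1_S^\top W1\ge cn|S|.$$
Define $U',V'$ in the same way from $W'$. Then $|U-U'|\le|S|\,\|W-W'\|$ and $|V-V'|\le\sqrt{n|S|}\,\|W-W'\|$. Insert these bounds in
$$|U/V-U'/V'|\le|U-U'|/V+U'|V-V'|/(VV').\qquad ∎$$

### S.2 Proof of Theorem 2.1

Write $D=D_*$, $\tau=\tau_D$ and $k=k_D$. By enlarging $C$, we may assume that $D$, and hence $d$, exceeds any given constant. If $Ds^4<1$, then $k!\ge n$ and the bound is trivial. We therefore assume $\tau^2=Ds^4\ge1$.

**Step 1: admissible directions.** Let $D'=\lceil D/4\rceil$. There are $d-2p+2$ B-splines whose knots are all simple. Among their indices, choose disjoint runs of consecutive indices: $Q+1$ runs of length $\lfloor d/(4Q+4)\rfloor$, and $D'$ runs of length $\lfloor d/D\rfloor$.

Fix $\psi\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere. On a run of length $\ell$, place the entries $\psi(j/(\ell+1))$, $1\le j\le\ell$, and normalize. This gives orthonormal vectors $e_1,\dots,e_{Q+1}$ from the first family of runs, and $w_1,\dots,w_{D'}$ from the second.

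Consider the vectors
$$r_0e_g+\sqrt{v/D'}\sum_{l=1}^{D'}\xi_lw_l,\qquad 0\le v\le r_0^2,\quad \xi_l=\pm1. \tag{S.1}$$
If $r_0\le\min(1,R/4)$, any configuration of such vectors lies in $\mathcal B$.

For $\mathcal B_\alpha$, note that the normalized vector on a run of length $\ell$ has $r$th differences of size $O(\ell^{-r-1/2})$. By the differentiation formula for B-splines, the spline with coefficients $D'^{-1/2}\sum_l\xi_lw_l$ has $r$th derivative bounded by $CD^rd^{-1/2}$, for $0\le r\le p-1$. Interpolating between $r=\lceil\alpha\rceil-1$ and $r=\lceil\alpha\rceil$ bounds its Hölder constant by $CD^\alpha d^{-1/2}\le C$. The same argument gives the bound $Cd^{-1/2}$ for $e_g$. Hence a small constant $r_0$ makes (S.1) admissible for $\mathcal B_\alpha$ as well. Fix such an $r_0$.

**Step 2: two priors.** Let $\rho\le r_0^2$ be a small positive constant, and let $J$ be binomial with parameters $k$ and $1/2$. Let $\nu_1$ be the equal mixture of the point mass at zero and the law of $\rho J/k$ given that $J$ is even. Define $\nu_0$ in the same way with $J$ odd. Then
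$$\int f\,d(\nu_1-\nu_0)=2^{-k}\sum_{j=0}^k(-1)^j\binom kjf(\rho j/k).$$
In particular, the moments of $\nu_0$ and $\nu_1$ of order less than $k$ agree. Put $\bar a_h=\int e^{-v/2}\,d\nu_h(v)$ for $h=0,1$. Then
$$\bar a_1-\bar a_0=2^{-k}\big(1-e^{-\rho/(2k)}\big)^k\in\Big[\frac{(\rho/8e)^k}{k!},\ \rho\Big].$$

Define $a_*$, $v_*\in[0,\rho]$ and $\delta$ by
$$a_*=e^{-v_*/2}=\frac{\bar a_1+Q\bar a_0}{Q+1},\qquad \delta=\frac{\bar a_1-\bar a_0}{(Q+1)a_*}.$$
It follows that
$$\bar a_1/a_*=1+Q\delta,\qquad \bar a_0/a_*=1-\delta,\qquad c^k/k!\le\delta\le\rho. \tag{S.2}$$

Under hypothesis $h$, draw the $\beta_i$ independently in the form (S.1), as follows. The label $g_i$ is uniform on $\{1,\dots,Q+1\}$, and the signs are independent and uniform. If $g_i=1$, then $v_i\sim\nu_h$; otherwise $v_i=v_*$. We reveal the labels to the statistician. Let $P_h$ be the joint law of the labels and the data.

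**Step 3: the hypotheses are close.** Let $X$ be the full design matrix. By Lemma S.1, $t^2XX^\top\preceq\sigma^2I$ for $t^2=cs^2$. The observations on curve $i$ can therefore be generated from $\beta_i+N(0,t^2I_d)$, by multiplying by $X$ and adding independent Gaussian noise.

In this more informative experiment, the hypotheses differ only in the coordinates along $w_1,\dots,w_{D'}$ of the curves with label 1. Let $f_h$ be the density of these coordinates for one such curve, and let $\varphi$ be the $N(0,t^2I_{D'})$ density. The atom at zero gives $f_0\ge\varphi/2$. With $\nu=\nu_1-\nu_0$, averaging over the signs yields
$$\int\frac{(f_1-f_0)^2}{f_0}\le2\int\frac{(f_1-f_0)^2}{\varphi}=2\iint\cosh^{D'}\Big(\frac{\sqrt{vv'}}{D't^2}\Big)\,d\nu(v)\,d\nu(v').$$

The Taylor coefficients of $\cosh y$ are nonnegative and at most those of $e^{y^2/2}$. Also $D't^4\ge c\tau^2$. The right side is thus at most
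$$2\sum_{j\ge k}\frac{(\int v^jd\nu)^2}{j!\,(2D't^4)^j}\le\frac2{k!\,\tau^{2k}}\sum_{j\ge1}(C\rho^2)^j\le\frac1{2n}$$
when $\rho$ is small. Tensorizing the $\chi^2$ divergence gives
$$\mathrm{TV}(P_0,P_1)\le\tfrac12(e^{1/2}-1)^{1/2}<\tfrac12. \tag{S.3}$$

**Step 4: reduction to $Q+1$ vertices.** In this proof, write $a_i=e^{-v_i/2}$ and $\zeta_i=\beta_i-r_0e_{g_i}$. Put $\theta_{gg}=1$, and $\theta_{gg'}=\theta=e^{-r_0^2}$ for $g\ne g'$. Then
$$\omega_{ij}=W^\circ_{ij}\,e^{\langle\zeta_i,\zeta_j\rangle},\qquad W^\circ_{ij}=a_ia_j\theta_{g_ig_j}.$$
We have $|\langle\zeta_i,\zeta_j\rangle|\le1$, and $\mathrm E\langle\zeta_i,\zeta_j\rangle^2\le1/D'$ for $i\ne j$. Bounding the operator norm by the Frobenius norm gives
$$\mathrm E\|W-W^\circ\|/n\le C(n^{-1/2}+D^{-1/2}).$$

Let $I_g=\{i:g_i=g\}$. For a partition $A$, set
$$\mu_g=\frac{Q+1}{na_*}\sum_{i\in I_g}a_i,\qquad \pi_{gq}(A)=\frac{\sum_{i\in I_g\cap A_q}a_i}{\sum_{i\in I_g}a_i}.$$
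Then $Q-\mathcal N_{W^\circ}(A)=H(\mu,\pi(A))$, where
$$H(\mu,\pi)=\sum_{q=1}^Q\frac{\sum_{g,g'}\mu_g\mu_{g'}\theta_{gg'}\pi_{gq}\pi_{g'q}}{\sum_{g,g'}\mu_g\mu_{g'}\theta_{gg'}\pi_{gq}},\qquad 0/0=0.$$
Each summand lies in $[0,1]$. It is convex in $\pi$, being a positive semidefinite quadratic form divided by a positive linear form.

By (S.2), the mean $\mu^{(h)}$ of $\mu$ under hypothesis $h$ is
$$\mu^{(1)}=(1+Q\delta,1,\dots,1),\qquad \mu^{(0)}=(1-\delta,1,\dots,1).$$
Moreover, $\mathrm E\|\mu-\mu^{(h)}\|\le Cn^{-1/2}$. For $\mu$ near $\mu^{(h)}$, replacing $\mu$ by $\mu^{(h)}$ multiplies each numerator and denominator by $1+O(\|\mu-\mu^{(h)}\|)$, uniformly in $\pi$. Lemma S.2 now gives
$$\max_A|Q-\mathcal N_W(A)-H(\mu^{(h)},\pi(A))|\le\mathcal E,\qquad \mathrm E\,\mathcal E\le C(n^{-1/2}+D^{-1/2}), \tag{S.4}$$
where $\mathcal E=C(\|W-W^\circ\|/n+\|\mu-\mu^{(h)}\|)$.

If some $I_g$ is empty, then $\|\mu-\mu^{(h)}\|\ge1/2$. On that event, define the fractions for that group as $1/Q$. With $C$ large, (S.4) and the later inequalities involving $\mathcal E$ then hold trivially.

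**Step 5: the optimal merger changes.** Identify a map $\chi:\{1,\dots,Q+1\}\to\{1,\dots,Q\}$ with the array $\pi_{gq}=1\{\chi(g)=q\}$. Put
$$\lambda=\frac{1-\theta}{\theta},\qquad M_q=\sum_{\chi(g)=q}\mu_g,\qquad T_q=\frac1{M_q}\sum_{\chi(g)=q}\mu_g^2.$$
Then
$$H(\mu,\chi)=\sum_{q:\,M_q>0}\frac{M_q+\lambda T_q}{\sum_g\mu_g+\lambda T_q}.$$
Let $\Lambda=Q+1+\lambda$. At $\mu=(1,\dots,1)$, this sum equals $(Q+1+\lambda r)/\Lambda$, where $r$ is the number of cells used. Near that point, a map that is not surjective therefore falls short of the maximum by a positive constant.

A surjective map merges exactly two groups. Take $\mu=(1+x,1,\dots,1)$, and differentiate $H$ at $x=0$. If group 1 is alone in its cell, the derivative is
$$\frac{(1+\lambda)Q-\{Q+\lambda(Q-1)\}}{\Lambda^2}=\frac\lambda{\Lambda^2}.$$
If group 1 is one of the merged groups, the derivative is
$$\frac{(1+\lambda/2)(Q-1)-(1+\lambda)(Q-1)}{\Lambda^2}=-\frac{Q-1}2\cdot\frac\lambda{\Lambda^2}.$$

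Let $H_h^\star=\max_\chi H(\mu^{(h)},\chi)$. For small $\rho$, Taylor expansion at $x=Q\delta$ and $x=-\delta$ gives three facts.

- (i) $H_1^\star-H_0^\star=\lambda(Q+1)\delta/(2\Lambda^2)+O(\delta^2)\ge c\delta$.
- (ii) If group 1 shares its cell, then $H(\mu^{(1)},\chi)\le H_1^\star-c\delta$.
- (iii) If group 1 is alone, then $H(\mu^{(0)},\chi)\le H_0^\star-c\delta$.

**Step 6: conclusion.** Given $A$, draw the values $\chi(g)$ independently with laws $\pi_{g\cdot}(A)$. Jensen's inequality gives
$$H(\mu^{(h)},\pi(A))\le\mathrm E_\chi H(\mu^{(h)},\chi). \tag{S.5}$$
Every surjective $\chi$ is realized by a partition. Hence (S.4) and (S.5) imply $|Q-\mathcal N^\star(W)-H_h^\star|\le\mathcal E$.

By (i) and (S.3), every estimator $T$ satisfies
$$\sum_{h=0}^1\mathrm E_h|T-(Q-H_h^\star)|\ge c\delta\{1-\mathrm{TV}(P_0,P_1)\}\ge c\delta/2.$$
Together with (S.2) and (S.4), this proves the bound for $\mathcal R_{\rm val}$.

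For partitions, let $u(A)$ be the probability that group 1 shares its cell when the $\chi(g)$ are instead drawn from the unweighted fractions $|I_g\cap A_q|/|I_g|$. This number depends only on $A$ and the revealed labels. The weighted and unweighted fractions agree for $g\ge2$, and $\pi_{1q}\ge e^{-1/2}|I_1\cap A_q|/|I_1|$. Thus (ii), (iii), (S.4) and (S.5) give
$$\mathcal N_W(A)-\mathcal N^\star(W)\ge\begin{cases}c\delta\,u(A)-2\mathcal E,&h=1,\\ c\delta\,\{1-u(A)\}-2\mathcal E,&h=0.\end{cases}$$
By (S.3), every procedure satisfies $\mathrm E_1u(\widehat A)+\mathrm E_0\{1-u(\widehat A)\}\ge1/2$. Adding the two expected excess cuts proves the bound for $\mathcal R_{\rm par}$. ∎

### S.3 Proof of Theorem 2.2

We use three published inequalities.

**(V)** (Vershynin, 2011, Theorem 1.1.) Let $\mathsf E$ have $n$ rows and independent centered entries with uniformly bounded fifth absolute moments. For every deterministic matrix $\mathsf B$ of compatible size,
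$$\mathrm E\|\mathsf B\mathsf E^\top\|\le C\|\mathsf B\|\big(\sqrt n+\sqrt{\operatorname{rank}\mathsf B}\big).$$
The cited statement has the number of rows of $\mathsf B$ in place of its rank. An orthogonal transformation of the rows gives the form above.

**(S)** (Schur, 1911.) If $P$ is positive semidefinite, then the entrywise product satisfies $\|P\circ\mathsf B\|\le(\max_iP_{ii})\|\mathsf B\|$.

**(M)** (Maurer, 2016.) Let $\psi_i:\mathbb R^Q\to\mathbb R$ be 1-Lipschitz, and let $\mathcal Y\subset(\mathbb R^Q)^n$ be bounded. For independent uniform signs $\xi_i,\xi_{iq}$,
$$\mathrm E\sup_{y\in\mathcal Y}\sum_i\xi_i\psi_i(y_i)\le\sqrt2\,\mathrm E\sup_{y\in\mathcal Y}\sum_{i,q}\xi_{iq}y_{iq}.$$

Write $\tau=\tau_D$ and $k=k_D$. The theorem is trivial if $k=1$, so assume $k\ge2$; Lemma S.3 does not use this. Note that $\|x_i\|\le R$. Every subgrid in Algorithm 1 has step at most $8K/m\le8/(C_1d)$, so Lemma S.1 applies to it.

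**Lemma S.3.** *With exponentials taken entrywise,*
$$n^{-1}\mathrm E\|\widetilde G-G\|+n^{-1}\mathrm E\|e^{\widetilde G}-e^G\|\le C(s+\tau/\sqrt n).$$

*Proof.* Let $\mathsf x$ be the matrix with rows $x_i^\top$, and let $\mathsf J=I-11^\top/n$. For $l=1,2$, we have
$$Z_l=\mathsf x+\mathsf JF_l,\qquad F_l=\mathsf E_l\mathsf H_l^\top.$$
Here $\mathsf E_1,\mathsf E_2$ are independent error matrices, and $\mathsf H_l$ is $\Pi$ times the least squares map. By Lemma S.1, $\|\mathsf H_l\|\le Cs$. Also $\operatorname{rank}\mathsf H_l\le pD$ and $\|\mathsf x\|\le R\sqrt n$.

Inequality (V) gives
$$\mathrm E\|F_1\|\le Cs(\sqrt n+\sqrt D),\qquad \mathrm E\|\mathsf xF_l^\top\|\le Cns.$$
Applying (V) conditionally on $F_1$ gives $\mathrm E\|F_1F_2^\top\|\le Cs^2(n+\sqrt{nD})$. Hence $\mathrm E\|Z_1Z_2^\top-G\|\le C(ns+\tau\sqrt n)$. Since $G$ is feasible in step 2 of the algorithm, $\|\widetilde G-G\|\le2\|Z_1Z_2^\top-G\|$.

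Finally,
$$e^{\widetilde G}-e^G=P\circ(\widetilde G-G),\qquad P=\int_0^1e^{u\widetilde G+(1-u)G}\,du.$$
The matrix $P$ is positive semidefinite with diagonal at most $e^{R^2}$, so (S) applies. ∎

**Lemma S.4.** *The estimated weights satisfy*
$$\mathrm E\|\widehat a-a\|_*\le C\frac{(R^2/2)^K}{K!}+\frac{C\,\Gamma}{\sqrt n},\qquad \Gamma=\sum_{j=0}^{k-1}\frac{(C\tau)^j}{\sqrt{j!}}.$$

*Proof.* Identify the range of $\Pi$ with $\mathbb R^{D_1}$, where $D_1\le pD$. Let
$$f(x)=\sum_{j<K}\frac{(-x\cdot x/2)^j}{j!}.$$
Taylor's theorem gives $|f(x_i)-a_i|\le(R^2/2)^K/K!$.

*Expansion.* Write (2.3) as $\widehat a_i=F(z_{i1},\dots,z_{iL})$. The function $F$ is symmetric, affine in each argument, and satisfies $F(x,\dots,x)=f(x)$. Consequently,
$$F(x+y_1,\dots,x+y_L)=\sum_{S\subset\{1,\dots,L\}}\frac{(L-|S|)!}{L!}\,\nabla^{|S|}f(x)[y_l:l\in S]. \tag{S.6}$$
Indeed, symmetry and affinity give such an expansion with one symmetric multilinear form for each value of $|S|$. Taking all $y_l$ equal identifies these forms.

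We have $z_{il}=x_i+y_{il}-\bar y_l$, where the vectors $y_{il}$ and $\bar y_l$ are centered. They are mutually independent, because they involve disjoint sets of errors. By Lemma S.1, their covariances are at most $vI$ and $(v/n)I$ respectively, with $v=CLs^2$.

Put $a_i^\circ=F(x_i+y_{i1},\dots,x_i+y_{iL})$. These variables are independent, and their means are $f(x_i)$.

*Variance.* A multilinear form $T$, evaluated at independent centered vectors with covariances at most $v_lI$, has second moment at most $\|T\|_{\rm HS}^2\prod_lv_l$. Terms involving different sets of such vectors are orthogonal. We also have
$$L!/(L-r)!\ge(L/e)^r,\qquad (v+v/n)^r-v^r\le(2v)^r/n.$$
There are $\binom Lr$ sets of size $r$ in (S.6). Hence, with $t=2ev/L=Cs^2$,
$$\max\big\{\operatorname{Var}a_i^\circ,\ n\,\mathrm E(\widehat a_i-a_i^\circ)^2\big\}\le\sum_{r\ge0}\frac{t^r}{r!}\|\nabla^rf(x_i)\|_{\rm HS}^2=\mathrm E|f(x_i+\sqrt t\,\mathsf z)|^2. \tag{S.7}$$
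Here $\mathsf z$ is a standard complex Gaussian vector, and the dot product is extended bilinearly. The last equality holds because the monomials $\mathsf z^\gamma$ are orthogonal, with squared norms $\gamma!$.

The same orthogonality gives $\mathrm E|P(\mathsf z)|^2=P(\partial)P$ for every real homogeneous polynomial $P$. In particular, with $\Delta$ the Laplacian,
$$\mathrm E|x\cdot\mathsf z|^{2j}=j!\,\|x\|^{2j},\qquad \mathrm E|\mathsf z\cdot\mathsf z|^{2j}=\Delta^j\|x\|^{2j}=\prod_{r=1}^j2r(2r+D_1-2).$$
For $1\le j<K$, we have $tj\le C$ by the choice of $K$. The $L^{2j}$ norm of $(x_i+\sqrt t\,\mathsf z)\cdot(x_i+\sqrt t\,\mathsf z)$ is therefore at most
$$R^2+2R\sqrt{tj}+t\sqrt{2j(2j+D_1)}\le C\tau\sqrt j.$$
Minkowski's inequality and $j^j\le e^jj!$ show that (S.7) is at most $\Gamma^2$.

*Uniformity.* Since $\|\phi_i\|\le e^{R^2/2}$, we have $\|b\|_*\le Cn^{-1}\sum_i|b_i|$. This bounds the contributions of $f(x_i)-a_i$ and $\widehat a_i-a_i^\circ$ as claimed.

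It remains to treat $U_i=a_i^\circ-f(x_i)$. These variables are independent and centered. They are also independent of the $\phi_i$, which use only odd grid points. Symmetrize, and remove the absolute value in (2.4) at the cost of a factor 2; this is allowed because the class contains zero. Then apply (M) with
$$y_{iq}=|U_i|\langle g_q,\phi_i\rangle,\qquad \psi_i(y)=\operatorname{sign}(U_i)\max_qy_q.$$
The result is
$$\mathrm E\|U\|_*\le\frac{4\sqrt2\,Q}n\,\mathrm E\Big\|\sum_i\xi_i|U_i|\phi_i\Big\|\le\frac{C\,\Gamma}{\sqrt n}.\qquad ∎$$

For $b\in[e^{-R^2/2},1]^n$, let $W(b)$ be the matrix with entries $b_ib_j\langle\phi_i,\phi_j\rangle$.

**Lemma S.5.** *Let $a,b\in[e^{-R^2/2},1]^n$, and let $\widehat A$ minimize $\mathcal N_{W(b)}$. Then*
$$|\mathcal N^\star(W(a))-\mathcal N^\star(W(b))|+\mathcal N_{W(a)}(\widehat A)-\mathcal N^\star(W(a))\le C\|a-b\|_*.$$

*Proof.* For a partition $A$, put $u_q(b)=n^{-1}\sum_{i\in A_q}b_i\phi_i$ and $u(b)=\sum_qu_q(b)$. Then
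$$S_b(A):=Q-\mathcal N_{W(b)}(A)=\sum_q\frac{\|u_q(b)\|^2}{\langle u_q(b),u(b)\rangle}=\max_{y_1,\dots,y_Q}\sum_q\big\langle2y_q-\|y_q\|^2u(b),\,u_q(b)\big\rangle.$$
The maximum is attained at $y_q=u_q(b)/\langle u_q(b),u(b)\rangle$. These vectors have norm at most $C$, since $\langle\phi_i,\phi_j\rangle\in[e^{-R^2},e^{R^2}]$.

The last expression also defines $S_b$ for labelings with empty cells. It shows that splitting a cell cannot decrease $S_b$. Hence $\widehat A$ maximizes $S_b$ over all labelings with at most $Q$ cells.

Take the maximizing $y_q$ for $\widehat A$, and put $h_q=2y_q-\|y_q\|^2u(b)$. Every $i\in\widehat A_q$ satisfies $\langle h_q,\phi_i\rangle=\max_r\langle h_r,\phi_i\rangle$, since otherwise relabeling $i$ would increase $S_b$.

Taking all $g_q$ equal in (2.4) shows that $\|u(a)-u(b)\|\le\|a-b\|_*$. Using the same $y_q$ in the formula for $S_a(\widehat A)$ therefore gives
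$$\begin{aligned}S_a(\widehat A)&\ge\frac1n\sum_ia_i\max_q\langle h_q,\phi_i\rangle-C\|a-b\|_*\\&\ge\frac1n\sum_ib_i\max_q\langle h_q,\phi_i\rangle-C\|a-b\|_*=\max_AS_b(A)-C\|a-b\|_*.\end{aligned}$$
Exchanging $a$ and $b$ gives $\max S_b\ge\max S_a-C\|a-b\|_*$. The two inequalities prove the lemma. ∎

*Completion of the proof.* We first show that
$$\Gamma/\sqrt n\le C^k(1/k!+n^{-1/2}). \tag{S.8}$$
If $\tau^2\le k$, then $\tau^{2j}/j!\le e^k$ for every $j$, and so $\Gamma\le C^k$. If $\tau^2>k$, then $\tau^{2j}/j!$ increases for $j<k$. Minimality of $k$ then gives
$$\frac{\tau^{2j}}{j!}\le\frac{\tau^{2k-2}}{(k-1)!}<\frac n{\{(k-1)!\}^2}.$$
This proves (S.8) in both cases. Since $k\ge2$, we also have $\tau\le\Gamma$.

If $K=k$, the bias term in Lemma S.4 is at most $C^k/k!$. If $K<k$, then $K\ge c/s^2$, and that term is at most $C/K\le Cs^2$. The vector $a$ is feasible in step 4 of the algorithm, so
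$$\mathrm E\|\widetilde a-a\|_*\le2\,\mathrm E\|\widehat a-a\|_*\le C^k(1/k!+n^{-1/2})+Cs^2.$$

For $\mathcal B_\alpha$, Taylor's theorem places $\eta_i$ within $CD^{-\alpha}$ of $\mathcal V_D$ in $L^2$. Since $\mathsf T\eta_i=\beta_i$ and $\|\mathsf T\|\le C\sqrt d$, we get $\|(I-\Pi)\beta_i\|^2\le Cb_D$. For either class, it follows that $|\omega_{ij}-a_ia_je^{G_{ij}}|\le Cb_D$. Lemma S.3 then yields
$$n^{-1}\mathrm E\|W-W(a)\|\le C(b_D+s+\tau/\sqrt n).$$
Apply Lemma S.5 with $b=\widetilde a$ to compare $\widetilde W$ with $W(a)$. Then apply Lemma S.2 to compare $W(a)$ with $W$. ∎

### S.4 Proofs of Theorem 2.3 and Corollary 2.1

Since $(k_D-1)!<n$, we always have $k_D=o(\log n)$. Hence both $c^{k_D}$ and $C^{k_D}$ are $n^{o(1)}$.

*Proof of Theorem 2.3.* Suppose that (2.5) holds. Take $D=d$ for $\mathcal B$, and $D=\lceil D_*\log n\rceil$ for $\mathcal B_\alpha$. In both cases $\tau_D=n^{o(1)}$, so $k_D\to\infty$. Also $b_D\to0$ and $s\to0$. Theorem 2.2 shows that both risks tend to zero.

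If (2.5) fails, then $\tau_{D_*}^2\ge n^\delta$ along a subsequence, for some $\delta>0$. On that subsequence, $k_{D_*}\le\lceil1/\delta\rceil$ and $D_*\ge\tau_{D_*}^2\to\infty$. Theorem 2.1 bounds both risks away from zero there. ∎

*Proof of Corollary 2.1.* Write $k=k_d$, and note that $s=(\tau_d^2/d)^{1/4}$ in all three cases.

In (a), definition (2.2) and Stirling's formula give
$$k\sim\frac{\log n}{(1+b)\log\log n},\qquad k!=n^{1/(1+b)+o(1)}.$$
The terms $n^{-1/2}$ and $d^{-1/2}$ are smaller than $1/k!$ by a power of $n$. Also $s\le n^{-1/(1+b)+o(1)}$.

In (b), we have $\log k!=o(k\log\tau_d^2)$. Hence $k\sim\kappa_n\to\infty$, and $\log k!\sim\kappa_n\log\kappa_n=o(\log n)$. All remainder terms are bounded by a negative power of $n$.

In (c), eventually $k_d\in\{\lceil1/\delta\rceil,\lceil1/\delta\rceil+1\}$, and all remainder terms tend to zero.

In each case, Theorems 2.1 and 2.2 give the claim. ∎

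## References

Biau, G., L. Devroye, and G. Lugosi (2008). On the performance of clustering in Hilbert spaces. *IEEE Transactions on Information Theory 54*, 781–790.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics 39*, 1012–1041.

de Boor, C. (1978). *A Practical Guide to Splines*. Springer, New York.

Dhillon, I. S., Y. Guan, and B. Kulis (2004). Kernel k-means, spectral clustering and normalized cuts. In *Proceedings of the Tenth ACM SIGKDD Conference*, 551–556.

Ding, X. and H.-T. Wu (2023). Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. *IEEE Transactions on Information Theory 69*. arXiv:2011.10725.

El Karoui, N. (2010). On information plus noise kernel random matrices. *The Annals of Statistics 38*, 3191–3216.

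El Karoui, N. and H.-T. Wu (2016). Graph connection Laplacian methods can be made robust to noise. *The Annals of Statistics 44*, 346–372. arXiv:1405.6231.

Giraud, C. and N. Verzelen (2019). Partial recovery bounds for clustering with the relaxed K-means. *Mathematical Statistics and Learning 1*, 317–374.

Halmos, P. R. (1946). The theory of unbiased estimation. *The Annals of Mathematical Statistics 17*, 34–43.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Landa, B., R. R. Coifman, and Y. Kluger (2021). Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. *SIAM Journal on Mathematics of Data Science 3*, 388–413.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

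Li, K., Y. Kluger, and B. Landa (2025). Recovering the Euclidean geometry of high-dimensional data under heterogeneous noise. arXiv:2507.18520.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer.

Ren, Y., J. Lin, P. Sang, and J. Wang (in press). Spectral clustering for functional data with asymptotic properties. *Statistica Sinica*. doi:10.5705/ss.202025.0153.

Schur, I. (1911). Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik 140*, 1–28.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probability Theory and Related Fields 150*, 471–509. arXiv:0812.2432.
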